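\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rsc}{\varrho_{sc}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
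\renewcommand{\ge}{\geqslant}

\title{Off-diagonal fluctuations of functions of\\ sparse Erd\H{o}s-R\'enyi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the joint fluctuations of finitely many off-diagonal entries $f(A)_{ij}$, where $A$ is the rescaled adjacency matrix of an Erd\H{o}s-R\'enyi graph with $N$ vertices and mean degree $\log N/\log\log N\ll d\ll N$. The test function may vary on all scales down to $N^{-1+\tau}$. It is either bounded, or normalized in $L^2$ and supported in the bulk (away from zero if $d=O(\log N)$). We show that $\sqrt N f(A)_{ij}$ is asymptotically a sum of independent standardized Poisson variables with parameters $d^k/N$, weighted by the Chebyshev coefficients of $f$. Only the modes beyond the typical graph distance $L=\log N/\log d$ are Gaussian. This gives a phase transition at each $d=N^{1/k}$, and, when $L\to\infty$, a phase transition on the spectral scale $1/L$. As applications, we obtain Gaussian fluctuations of size $(NL)^{-1/2}$ for spectral projections when $\log N\ll d\le N^{o(1)}$, and the limiting law of the quantum walk amplitudes at times $1\ll T\le N^{1-\tau}$.
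\end{abstract}

\section{Introduction}
We write $x\ll y$ if $x/y\to0$ as $N\to\infty$. Our model is the following.

\begin{definition}[Sparse graph]\label{def:model}
Let $p=p_N$ be such that $d:=Np$ satisfies
\begin{equation}\label{eq:d}
\frac{\log N}{\log\log N}\ll d\ll N\,.
\end{equation}
Let $\mathcal A$ be the adjacency matrix of $\mathcal G(N,p)$, with loops allowed, so that $(\mathcal A_{ij}:i\le j)$ are independent Bernoulli$(p)$ variables. We set
\[
q:=\sqrt{d(1-p)}\,,\qquad A:=\mathcal A/q\,,\qquad H:=A-\E A\,,\qquad L:=\frac{\log N}{\log d}\,.
\]
\end{definition}

The number $L$ is approximately the distance between two typical vertices, and \eqref{eq:d} implies $L\ll d$. The expected empirical eigenvalue measure $\bar\mu$ of $A$ converges weakly to the semicircle law $\rsc(x):=\frac1{2\pi}\sqrt{(4-x^2)_+}$; see e.g.\ \cite{TVW}. Let $S$ be a random variable with this density, and define the Chebyshev coefficients of a function $f$ by
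\[
c_k(f):=\E f(S)U_k(S)\,,\qquad U_k(2\cos\theta):=\frac{\sin((k+1)\theta)}{\sin\theta}\,.
\]
The polynomials $(U_k)_{k\ge0}$ form an orthonormal basis of $L^2(\rsc)$.

On small spectral scales, $A$ resembles the GOE. Local laws were proved in \cite{EKYY,HKM,ADK}. Bulk universality is now known at fixed energy for polylogarithmic degrees \cite{HeK}, and after averaging the energy for all $d\to\infty$ \cite{BCHHK}. For $d\ge N^\tau$, individual eigenvectors are asymptotically Gaussian \cite{BHY,HHW}.

An entry of $f(A)$ involves a diverging number of eigenvectors, and its law does not follow from these results. For a real Wigner matrix $W$, the entries of $f(W)$ were studied on the global scale in \cite{LP,PRS,ES} and on mesoscopic scales in \cite{CES}. In particular, for a fixed regular $f$,
\begin{equation}\label{eq:wigner}
\sqrt N f(W)_{12}-c_1(f)\sqrt N\,W_{12}\xrightarrow{d}N_\R\Big(0,\sum_{k\ge2}c_k(f)^2\Big)\,.
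\end{equation}
For sparse graphs with $N^\tau\le d\le N^{1-\tau}$, Chu \cite{Chu} studied the diagonal entries $f(A)_{ii}$ and found two Gaussian contributions, which exchange dominance on the spectral scale $p$.

In this paper we ask what the other entries of $f(A)$ look like. To our knowledge, their law has not been determined in any sparse regime. The answer differs from both \eqref{eq:wigner} and \cite{Chu}, and it is governed by the distance $L$.

Let $C_0$ be the universal constant from Theorem \ref{thm:local} below. For small $\tau>0$ put
\[
I_\tau:=\begin{cases}\{x:|x|\le 2-\tau\}&\text{if }d\ge C_0\log N\,,\\ \{x:\tau\le|x|\le2-\tau\}&\text{otherwise.}\end{cases}
\]
We denote the norm of $L^2(\R)$ by $\|\cdot\|$.

\begin{definition}[Test functions]
A deterministic, absolutely continuous function $f=f_N:\R\to\R$ is \emph{admissible} if one of the following holds for some constants $C,\tau>0$.
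\begin{enumerate}
\item[(a)] $f$ is supported in $I_\tau$, $\|f\|\le C$, and $\|f'\|\le CN^{1-\tau}$.
\item[(b)] $\|f\|_\infty\le C$ and $\|f'\|_\infty\le CN^{1-\tau}$.
\end{enumerate}
\end{definition}

Let $P_1,P_2,\dots$ be independent Poisson variables with means $\nu_k:=d^k/N$, and define
\[
Y(f):=\sum_{k\ge1}c_k(f)\,\frac{P_k-\nu_k}{\sqrt{\nu_k}}\,,\qquad \Phi(f):=\E e^{\ii Y(f)}\,.
\]
Our main result says that the off-diagonal entries of $\sqrt Nf(A)$ behave like independent copies of $Y(f)$. Note that constant multiples of admissible functions are admissible.

\begin{theorem}[Off-diagonal entries]\label{thm:main}
Let $A$ be as in Definition \ref{def:model}. Fix $n\ge2$, and let $f^{ij}$, $1\le i<j\le n$, be admissible. Then
\begin{equation}\label{eq:main}
\E\exp\Big(\ii\sqrt N\sum_{i<j\le n}f^{ij}(A)_{ij}\Big)-\prod_{i<j\le n}\Phi(f^{ij})\longrightarrow0
\end{equation}
as $N\to\infty$. Moreover, for admissible $f$,
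\begin{equation}\label{eq:row}
\frac1N\sum_{j=1}^N\exp\big(\ii\sqrt Nf(A)_{1j}\big)-\Phi(f)\longrightarrow0\quad\text{in probability}.
\end{equation}
\end{theorem}

The $k$-th term of $Y(f)$ vanishes in probability if $d^k\ll N$, and is asymptotically Gaussian if $d^k\gg N$. We give four consequences, all under \eqref{eq:d}.

\begin{corollary}[Global scale]\label{cor:global}
Let $f$ be a fixed bounded Lipschitz function, $c_k=c_k(f)$, and let $r\ge1$ be a fixed integer. Let $Z_r\sim N_\R(0,\sum_{k>r}c_k^2)$. Then
\[
\sqrt Nf(A)_{12}\xrightarrow{d}
\begin{cases}
Z_r&\text{if }N^{1/(r+1)}\ll d\ll N^{1/r}\,,\\
Z_r+c_r(P-\nu)/\sqrt\nu&\text{if }d^r/N\to\nu\in(0,\infty)\,,\\
0&\text{if }d=N^{o(1)}\,,
\end{cases}
\]
where $P$ is a Poisson variable with mean $\nu$, independent of $Z_r$.
\end{corollary}

\begin{corollary}[Mesoscopic scales]\label{cor:meso}
Fix $\tau>0$, $E\in I_\tau$ and a real $F\in C^1_c(\R)$, and let $\widehat F(\xi):=\int e^{-\ii\xi x}F(x)\,\dd x$. Suppose that $N^{-1+\tau}\le\eta_*\ll1$ and $\eta_*L\to\kappa\in[0,\infty]$. Then
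\[
\sqrt{\frac N{\eta_*}}\;F\Big(\frac{A-E}{\eta_*}\Big)_{12}\xrightarrow{d}
N_\R\bigg(0,\ \frac{\rsc(E)}{2\pi}\int_{|\xi|\sqrt{4-E^2}>\kappa}|\widehat F(\xi)|^2\,\dd\xi\bigg)\,.
\]
\end{corollary}

\begin{corollary}[Spectral projections]\label{cor:proj}
Fix $E\in(-2,2)$ and let $\log N\ll d\le N^{o(1)}$. Then
\[
\sqrt{NL}\;\mathbf 1_{(-\infty,E]}(A)_{12}\xrightarrow{d}N_\R\big(0,2\rsc(E)^2\big)\,.
\]
\end{corollary}

\begin{corollary}[Quantum walk]\label{cor:walk}
Fix $\tau>0$. Suppose that $1\ll T\le N^{1-\tau}$ and $T/L\to s\in[0,\infty]$, and put $\Lambda:=\P(s\sqrt{4-S^2}>1)$. The empirical distribution of $\sqrt N(e^{-\ii TA})_{1j}$, $1\le j\le N$, converges weakly in probability to the law of $\sqrt\Lambda\,Z$, where $Z$ is a standard complex Gaussian variable. In particular,
\[
\frac12\sum_{j=1}^N\Big|\,|(e^{-\ii TA})_{1j}|^2-\frac1N\Big|\longrightarrow1-\Lambda+\Lambda e^{-1/\Lambda}\quad\text{in probability},
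\]
where the limit is read as $1$ if $\Lambda=0$.
\end{corollary}

\begin{remark}
(i) The second moment does not detect these transitions. For every admissible $f$ we have $N\E f(A)_{12}^2=\operatorname{Var}f(S)+o(1)$, as for the GOE. This follows from Lemma \ref{lem:step}(i) with $k=0$, the reductions preceding it, and exchangeability.

(ii) In Corollary \ref{cor:meso}, the limit has the GOE variance $\rsc(E)\|F\|^2$ if $\eta_*\ll1/L$, and it is zero if $\eta_*\gg1/L$. Unlike on the diagonal, the scale $p$ plays no special role.

(iii) In Corollary \ref{cor:walk}, the limiting distance to the uniform distribution equals $1$ for $s\le1/2$, and then decreases continuously to $1/e$ as $s\to\infty$. For the time-averaged walk, mixing time bounds polynomial in $N$ were obtained in \cite{CLR}.

(iv) We do not treat $d=O(\log N/\log\log N)$, or mesoscopic windows at the spectral edge.
\end{remark}

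The proof rests on the observation that deleting a vertex shifts the Chebyshev coefficients of $f$ by one. After about $L$ deletions, a row of $f(A)$ splits into indicator functions of spheres and a vector with small $\ell^4$ norm. The former give the Poisson variables and the latter gives a Gaussian. Each deletion produces an error of order $d^{-1/2}$, and simply adding these errors would require $d\gg L^2$. We identify the leading error and show that it is almost orthogonal to the earlier ones, so that $d\gg L$ suffices.

Several ingredients are borrowed. Combining the Schur complement with a conditional central limit theorem is the approach of \cite{PRS}. For a sparse column, the Lindeberg condition becomes a delocalization estimate, as in \cite{BCHHK}. Exchangeability of the vertices was exploited in \cite{BHY}. The link between Chebyshev polynomials and non-backtracking paths is classical (see \cite{Sodin}); it leads to Poisson sums for traces of random regular graphs in \cite{DJPP}. The limiting distribution of the Chebyshev coefficients of $e^{-\ii Tx}$ appears in \cite{EK}.

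\section{Preliminaries}\label{sec:prelim}
Fix a small $\tau>0$, on which all constants may depend, and let $N$ be large. We set
\[
\eta:=N^{-1+\tau/2}\,,\qquad z:=E+\ii\eta\,,\qquad \eps:=d^{-1/2}+N^{-\tau/500}\,,\qquad \ell:=\lfloor L+1/2\rfloor\,.
\]
By \eqref{eq:d},
\begin{equation}\label{eq:ell}
\nu_{\ell-1}\le d^{-1/2}\,,\qquad\nu_{\ell+1}\ge d^{1/2}\,,\qquad\ell\eps^2\to0\,,\qquad\ell p\to0\,.
\end{equation}
We write $|v|$ for the Euclidean norm and $\|X\|_r:=(\E|X|^r)^{1/r}$. The notation $X=O_r(y)$ means $\|X\|_r\le Cy$. Every vertex set $V$ below is obtained from $[N]=\{1,\dots,N\}$ by deleting $O(\log N)$ deterministic vertices, and all estimates are uniform in $V$. Let $A^V$ be the restriction of $A$ to $V$, and $G^V:=(A^V-z)^{-1}$. For real $v$ we have the Ward identity $|G^Vv|^2=\Im(v^\top G^Vv)/\eta$. The Stieltjes transform $m=m(z)$ of $\rsc$ satisfies $1/m=-z-m$ and $|m|<1$, and $\Im m\ge c>0$ for $E\in I_{\tau/2}$.

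The only consequence of the local laws that we need is the following.

\begin{theorem}[\cite{EKYY,HKM,ADK}]\label{thm:local}
If $C_0$ is a large enough universal constant, then $\|G^V_{xy}\|_{64}\le C$ uniformly in $x,y\in V$ and $E\in I_{\tau/2}$.
\end{theorem}

To see this, note that $A^V$ is $\sqrt{|V|/N}$ times the rescaled adjacency matrix of $\mathcal G(|V|,p)$, so it is enough to consider $G=G^{[N]}$ (with $\tau$ decreased). As $|G_{xy}|\le N$, it suffices that $\max|G_{xy}|\le C$ with probability $1-O(N^{-64})$. This follows from three results.
\begin{itemize}
\item For $d\ge N^{\tau/10}$, \cite[Theorem 2.9]{EKYY} gives $\max|G_{xy}-\delta_{xy}m|\le N^{\delta}(q^{-1}+(N\eta)^{-1/2})$ with probability $1-O(N^{-D})$, for any fixed $\delta,D>0$.
\item For $C_0\log N\le d\le N^{\tau/10}$, let $\tilde q:=\sqrt{d/(1-p)}$, $r\ge10$, and
\[
\delta:=\Big(\frac r{\tilde q^2}\Big)^{1/4}+\frac r{(N\eta)^{1/6}}+\frac r{\tilde q\log(N\eta)}+\frac{\tilde q}{(N\eta)^{1/4}}\,.
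\]
By \cite[Theorem 2.2]{HKM}, $\P(\max|G_{xy}-\delta_{xy}m|>t\delta)\le N^5(C_*/t)^r$ if $t\delta\le1$, where $C_*$ is universal. We take $r=\log N$ and $t=C_*e^{69}$.
\item For $\sqrt{\log N}\ll d\le C_0\log N$ and $|E|$ in a compact subset of $(0,2)$, \cite[Theorem 4.2]{ADK} gives $\max|G_{xy}+\delta_{xy}(z+\alpha_xm)^{-1}|=o(1)$ with probability $1-O(N^{-D})$ for any fixed $D$. Here $\alpha_x:=\sum_yH_{xy}^2$, and $|z+\alpha m|\ge\max(\alpha\Im m,|z|-\alpha)\ge c$ for all $\alpha\ge0$.
\end{itemize}

For $j\in V$ we use the following notation throughout:
\begin{gather*}
V':=V\setminus\{j\}\,,\qquad G:=G^V\,,\qquad R:=G^{V'}\,,\qquad a:=(A_{xj})_{x\in V'}\,,\\
\gamma:=\E a\,,\qquad b:=a-\gamma\,,\qquad \beta\equiv\beta_j:=\sum_{x\in V'}(b_x^2-1/N)\,.
\end{gather*}
The $b_x$ are independent of each other and of $A^{V'}$. They satisfy $\E b_x^2=1/N$ and $\E|b_x|^k\le1/(Nq^{k-2})$ for $k\ge2$. The Schur complement formula gives, for $x,y\in V'$,
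\begin{equation}\label{eq:schur}
\frac1{G_{jj}}=A_{jj}-z-a^\top Ra\,,\qquad G_{xj}=-G_{jj}(Ra)_x\,,\qquad G_{xy}=R_{xy}-(Ra)_xG_{yj}\,.
\end{equation}

\begin{lemma}[Moments of a column]\label{lem:moments}
If $v$ and $M$ are independent of $b$ and $r\ge2$ is fixed, then
\begin{equation}\label{eq:rosenthal}
\begin{gathered}
\Big\|\sum_xb_xv_x\Big\|_r+q\,\Big\|\sum_x(b_x^2-1/N)v_x\Big\|_r\le C\max_x\|v_x\|_r\,,\\
\Big\|\sum_{x\ne y}b_xM_{xy}b_y\Big\|_r\le C\max_{x\ne y}\|M_{xy}\|_r\,.
\end{gathered}
\end{equation}
For deterministic real vectors $u,v$,
\begin{align}
N\E\big(b^\top u+\beta\,b^\top v\big)^2&\le|u|^2+Cd^{-1}(|u|^2+|v|^2)\,,\label{eq:orth}\\
N\E(b^\top u)^4&\le3N^{-1}|u|^4+q^{-2}\sum_xu_x^4\,.\label{eq:fourth}
\end{align}
\end{lemma}

\begin{proof}
The variables $b_x$ and $q(b_x^2-1/N)$ are centered, with $k$-th absolute moments $O(1/N)$ for each $k\ge2$. Rosenthal's and Jensen's inequalities give the first line of \eqref{eq:rosenthal}. For the second line, write $\sum_{x\ne y}$ as four times the average of $\sum_{x\in J,y\notin J}$ over all $J\subset V'$, and apply the first line twice.

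Next, $N\E(b^\top u)^2=|u|^2$. For $x\ne y$ we have $\E b_xb_y\beta=0$ and $\E b_xb_y\beta^2=2(\E b_x^3)^2\le2/(Nq)^2$, while $|\E b_x^2\beta|+\E b_x^2\beta^2\le C/(Nq^2)$. Together with $(\sum_x|v_x|)^2\le N|v|^2$, this proves \eqref{eq:orth}. Expanding the fourth power gives \eqref{eq:fourth}.
\end{proof}

\begin{lemma}[Diagonal Green function]\label{lem:diag}
Uniformly in $E\in I_\tau$ and $x\in V'$,
\begin{gather}
(R\gamma)_x=O_{32}(\eps^4)\,,\qquad\gamma^\top R\gamma=O_{32}(\eps^4)\,,\qquad a^\top Ra=O_{16}(1)\,,\label{eq:mean}\\
G_{jj}=m+O_8(\eps)\,,\qquad G_{jj}=m+m^3\beta+O_4(\eps^2)\,.\label{eq:diag}
\end{gather}
\end{lemma}

\begin{proof}
We have $A^{V'}\gamma=\lambda\gamma+w$, where $\lambda:=p|V'|/q\asymp q$ and $w:=H^{V'}\gamma$. The entries of $\gamma$ equal $p/q\asymp q/N$, so \eqref{eq:rosenthal} gives $|w|=O_r(qN^{-1/2})$ for every fixed $r$. From $(\lambda-z)R\gamma=\gamma-Rw$ and the Ward identity,
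\[
|(R\gamma)_x|\le\frac CN+\frac{C|w|}q\sqrt{\frac{|R_{xx}|}\eta}\,,\qquad
|\gamma^\top R\gamma|\le\frac{Cq}N+\frac{C|w|}q\sqrt{\frac{|\gamma^\top R\gamma|}\eta}\,.
\]
The second inequality implies $|\gamma^\top R\gamma|\le Cq/N+C|w|^2/(q^2\eta)$. Hence both quantities are $O_{32}((N\eta)^{-1/2})$, which proves the first two bounds in \eqref{eq:mean}.

For $x\ne y$, the Ward identity and exchangeability give $\|R_{xy}\|_2\le C(N\eta)^{-1/2}$. Interpolating with Theorem \ref{thm:local}, we get $\|R_{xy}\|_{32}\le CN^{-\tau/124}\le C\eps^4$. Moreover, $\|A_{jj}\|_{32}\le CN^{-1/32}$, and $|\Tr G-\Tr R|\le C/\eta$ by interlacing. With $\underline G:=N^{-1}\Tr G$, \eqref{eq:rosenthal} now yields
\begin{equation}\label{eq:Delta}
\Delta_j:=a^\top Ra-A_{jj}-m=\underline G-m+\sum_x(b_x^2-1/N)R_{xx}+O_{32}(\eps^4)\,,
\end{equation}
and the sum over $x$ is $O_{32}(\eps)$. By \eqref{eq:schur}, $1+(z+\underline G)G_{jj}=O_{16}(\eps)$. Averaging over $j$ gives
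\[
(\underline G-m)(\underline G-1/m)=1+z\underline G+\underline G^2=O_{16}(\eps)\,.
\]
Since $\Im(\underline G-1/m)\ge\Im m\ge c$, we obtain $\Delta_j=O_{16}(\eps)$, which completes \eqref{eq:mean}. The first identity in \eqref{eq:schur} reads $G_{jj}=m+m\Delta_jG_{jj}$, so $G_{jj}=m+O_8(\eps)$.

The last estimate also applies to $R_{xx}$. Inserting it into \eqref{eq:Delta} gives $\Delta_j=\underline G-m+m\beta_j+O_8(\eps^2)$, and therefore
\[
G_{jj}=m+m^2\Delta_j+m^2\Delta_j^2G_{jj}=m+m^2(\underline G-m)+m^3\beta_j+O_4(\eps^2)\,.
\]
By Rosenthal's inequality, $N^{-1}\sum_j\beta_j=2N^{-1}\sum_{x<y}(H_{xy}^2-1/N)=O_4(N^{-1/2})$. Averaging over $j$ once more, we get $(1-m^2)(\underline G-m)=O_4(\eps^2)$. As $|1-m^2|\ge(\Im m)^2$, this finishes the proof.
\end{proof}

To pass from Green functions to test functions without loss, we use the following bound. For a compactly supported $h\in L^2(\R;\mathbb C)$, put
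\[
\cC h(x):=\frac1\pi\int\frac{h(E)}{x-z}\,\dd E\,.
\]

\begin{lemma}\label{lem:cauchy}
Let $\mu$ be a finite signed measure on $\R$, and $s(E):=\int(x-z)^{-1}\mu(\dd x)$. Then
\[
\Big|\int|\cC h|^2\,\dd\mu\Big|+\Big|\int(\cC h)^2\,\dd\mu\Big|\le C\,\|h\|\,\|hs\|\,.
\]
\end{lemma}

\begin{proof}
Up to a factor $\pi^{-2}$, the two integrals equal
\[
\iint h(E)\overline{h(E')}\,\frac{s(E)-\overline{s(E')}}{E-E'+2\ii\eta}\,\dd E\,\dd E'\,,\qquad
\iint h(E)h(E')\,\frac{s(E)-s(E')}{E-E'}\,\dd E\,\dd E'\,.
\]
The kernels $(E-E'+2\ii\eta)^{-1}$ and $\mathbf 1_{|E-E'|>\delta}(E-E')^{-1}$ define bounded operators on $L^2(\R)$, uniformly in $\eta$ and $\delta$. Restrict the second integral to $|E-E'|>\delta$, split both numerators, and let $\delta\to0$.
\end{proof}

Lemma \ref{lem:cauchy} is deterministic, so it applies to random integrands. Let $h$ be deterministic and supported in $I_\tau$, with $\|h\|\le C$. Given a random function $\omega(E)$ and a random real vector $v$, set $X:=\int h\,\omega\,G^Vv\,\dd E$. Taking for $\mu$ the spectral measure of $A^V$ at $v$, we get $|X|^2\le C\|h\omega\|\|h\omega\,v^\top G^Vv\|$. Hence, if at least $N/2$ coordinates of $X$ have the same law as $X_i$, then
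\begin{equation}\label{eq:exch}
N\E|X_i|^2\le C\sup_{E\in I_\tau}\|\omega\|_2\ \sup_{E\in I_\tau}\|\omega\,v^\top G^Vv\|_2\,.
\end{equation}

Finally, fix a root $o\in V$. Let $\cS_t^V$ and $\cB^V_t$ be the sphere and the ball of radius $t$ around $o$ in the graph induced on $V$. Define the vector $\sigma_t^V:=d^{-t/2}\mathbf 1_{\cS^V_t}$. We omit $V$ when it is clear.

\begin{lemma}[Spheres]\label{lem:spheres}
We have $\E|\cB_t|^2\le Cd^{2t}$ for all $t\ge0$, and $\max_{t<\ell}\E\big|d^{-t}|\cS_t|-1\big|\to0$. For $1\le t<\ell$ and $j\ne o$,
\begin{equation}\label{eq:sphere}
\sigma_t^V(j)=b^\top\sigma^{V'}_{t-1}+O_2\big(\sqrt{\nu_t/N}\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
Given $\cS_0,\dots,\cS_t$, the size $|\cS_{t+1}|$ is binomial with parameters $|V|-|\cB_t|$ and $1-(1-p)^{|\cS_t|}$. Its mean and variance are at most $d|\cS_t|$. Thus $\E|\cS_t|\le d^t$ and $\E|\cS_{t+1}|^2\le d^2\E|\cS_t|^2+d^{t+1}$. This gives $\E|\cS_t|^2\le2d^{2t}$ and the first claim. The conditional mean differs from $d|\cS_t|$ by at most $p|\cS_t|(N-|V|+|\cB_t|)+Np^2|\cS_t|^2$. Therefore
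\[
\E\big|d^{-t-1}|\cS_{t+1}|-d^{-t}|\cS_t|\big|\le d^{-(t+1)/2}+C\nu_{t+1}+CN^{-1}\log N\,.
\]
Summing over $t\le\ell-2$ and using \eqref{eq:ell} proves the second claim.

Let $X$ and $X'$ be the numbers of neighbours of $j$ in $\cS^{V'}_{t-1}$ and in $\cB^{V'}_{t-1}$. If $X'\le1$, then $\mathbf 1(j\in\cS_t^V)=X$. Otherwise the two differ by at most $X'$. Hence
\[
\E\big(\mathbf 1(j\in\cS^V_t)-X\big)^2\le2\E X'(X'-1)\le2p^2\E|\cB^{V'}_{t-1}|^2\le C\nu_t^2\,.
\]
Since $p\le\nu_t\le1$, we also have $d^{t/2}b^\top\sigma^{V'}_{t-1}=(1-p)^{-1/2}(X-p|\cS_{t-1}^{V'}|)=X+O_2(\nu_t)$. As $d^{-t/2}\nu_t=\sqrt{\nu_t/N}$, \eqref{eq:sphere} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
It suffices to prove \eqref{eq:main}. Indeed, \eqref{eq:row} then follows from a second moment computation, using exchangeability and \eqref{eq:main} with $n=2$ and with $n=3$, $(f^{12},f^{13},f^{23})=(f,-f,0)$.

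For a bounded function $u$, exchangeability and the definition of $Y$ give
\begin{equation}\label{eq:L2}
N\E u(A)_{12}^2\le2\int u^2\,\dd\bar\mu\,,\qquad\E Y(u)^2\le\int u^2\rsc\,.
\end{equation}
Let $f$ be of type (b), and let $\chi$ be a fixed smooth function with compact support in $\{0<|x|<2\}$. Then $\chi f$ is of type (a). For $u=(1-\chi)f$, both right-hand sides in \eqref{eq:L2} are at most $C\int(1-\chi)^2\rsc+o(1)$, which can be made arbitrarily small. We may therefore assume that all test functions are of type (a), with the same $\tau$.

Let $f$ be such a function, and write $c_k=c_k(f)$. Define
\[
g_k:=\Im\cC\big((-m)^kf\big)\,,\qquad k\ge0\,.
\]
Then $g_0$ is the convolution of $f$ with the Poisson kernel of width $\eta$. By Plancherel's theorem, $u:=f-g_0$ satisfies $\|u\|+\eta\|u'\|\le2\eta\|f'\|\le CN^{-\tau/2}$. Outside $I_{\tau/2}$ we have $|u|\le C\eta$. If $J$ is an interval of length $\eta$ containing some $E\in I_{\tau/2}$, then
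\begin{equation}\label{eq:density}
\bar\mu(J)\le2\eta\,\E\Im G^{[N]}_{11}\le C\eta\,,
\end{equation}
and $\sup_Ju^2\le2\int_J(\eta^{-1}u^2+\eta u'^2)$. Summing over disjoint intervals covering $I_{\tau/2}$ gives $\int u^2\dd\bar\mu\le CN^{-\tau}$. By \eqref{eq:L2},
\begin{equation}\label{eq:smooth}
\sqrt Nf(A)_{ij}=\sqrt Ng_0(A)_{ij}+O_2(N^{-\tau/2})\qquad(i\ne j)\,.
\end{equation}
The generating function of the Chebyshev polynomials gives $(x-z)^{-1}=-\sum_{t\ge0}(-m)^{t+1}U_t(x)$ on $[-2,2]$. It follows that $c_t(g_k)=c_{t+k}(g_0)$, so
\begin{equation}\label{eq:shift}
\sum_{t\ge0}\big(c_t(g_k)-c_{t+k}\big)^2\le\int u^2\rsc\le CN^{-\tau}\,.
\end{equation}

For a root $o\in V$, let $\psi_k^V:=g_k(A^V)e_o$, where $e_o$ is the coordinate vector. The next two statements are the core of the proof.

\begin{lemma}\label{lem:step}
The following estimates hold uniformly in $k\ge0$ and in distinct $o,i,j\in V$.
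\begin{enumerate}
\item[(i)] $\psi^V_k(o)=c_k+O_2(\eps)$ and $|\psi_k^V|^2=\sum_{t\ge k}c_t^2+O_2(\eps)$. In particular, $\E|\psi^V_k|^4\le C$.
\item[(ii)] $\psi_k^V(j)=b^\top\psi^{V'}_{k+1}+\beta\,b^\top\psi_{k+3}^{V'}+O_2(\eps^2N^{-1/2})$.
\item[(iii)] $\psi_k^V(i)=\psi_k^{V'}(i)+O_2(\eps^2N^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:row}
There is a real vector $\phi$, which is a function of $A^V$, such that
\[
\E\Big|\psi_1^V-\sum_{k=1}^\ell c_k\sigma^V_{k-1}-\phi\Big|^2\le C(\ell\eps^2+d^{-1/4})\,,\qquad
\E\sum_x\phi(x)^4\le C(d^{-\ell}+N^{-1})\,.
\]
\end{proposition}

\subsection{Proof of Lemma \ref{lem:step}}
Put $h:=(-m)^kf$, so that $|h|\le|f|$.

(i) Let $\mu$ be the spectral measure of $A^V$ at $e_o$ minus the semicircle law. Its Stieltjes transform is $G_{oo}-m$. Since $2g_k^2=|\cC h|^2-\Re\big((\cC h)^2\big)$, the definition of $g_k$ and Lemma \ref{lem:cauchy} give
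\[
\Big|\psi^V_k(o)-\int g_k\rsc\Big|+\Big||\psi^V_k|^2-\int g_k^2\rsc\Big|\le C\|f\,(G_{oo}-m)\|=O_2(\eps)\,,
\]
where we used \eqref{eq:diag}. The claim follows from \eqref{eq:shift}.

(ii) Let $\omega:=G_{jj}-m-m^3\beta$. By \eqref{eq:schur},
\[
G_{oj}=-(m+m^3\beta)(Rb)_o-(m+m^3\beta)(R\gamma)_o-\omega\,(Ra)_o\,.
\]
Multiply by $h/\pi$, integrate over $E$, and take imaginary parts. As $b$ and $\beta$ are real, the first term gives exactly $b^\top\psi^{V'}_{k+1}+\beta\,b^\top\psi^{V'}_{k+3}$. Both $\beta$ and $\omega$ are unchanged when the vertices of $V'$ are permuted, so \eqref{eq:exch} applies on $V'$ to the other two terms. By Lemma \ref{lem:diag}, $N$ times their second moments are bounded by
\[
C\sup_E\|m+m^3\beta\|_4^2\,\sup_E\|\gamma^\top R\gamma\|_4\le C\eps^4\qquad\text{and}\qquad
C\sup_E\|\omega\|_4^2\,\sup_E\|a^\top Ra\|_4\le C\eps^4\,.
\]

(iii) By \eqref{eq:schur}, $G_{oi}-R_{oi}=-(Ra)_o(Ge_j)_i$. We apply \eqref{eq:exch} with $\omega=(Ra)_o$ and $v=e_j$, using the permutations of $V\setminus\{o,j\}$. The Ward identity gives $\|(Rb)_o\|_2\le C(N\eta)^{-1/2}$, so $\|\omega\|_2\le C\eps^4$ by \eqref{eq:mean}. Moreover, $\omega G_{jj}=-G_{oj}=O_2(1)$. This proves (iii). \qed

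\subsection{Proof of Proposition \ref{prop:row}}
Denote the given vertex set by $V_1$. For $1\le k\le\ell+1$, let $\mathcal V_k$ be the family of subsets of $V_1$ obtained by deleting $k-1$ vertices other than $o$. For $V\in\mathcal V_k$, put
\[
\zeta_k^V:=\psi_k^V-\sum_{t=k}^\ell c_t\sigma^V_{t-k}\,.
\]
The spheres are disjoint, so the squared norm of the sum is $\sum_tc_t^2d^{k-t}|\cS_{t-k}|$. This is $O_2(1)$ by Lemma \ref{lem:spheres}. Together with Lemma \ref{lem:step}(i), we get
\begin{equation}\label{eq:zeta4}
\E|\zeta_k^V|^4\le C\,.
\end{equation}
For $k\le\ell$, Lemma \ref{lem:step} and \eqref{eq:sphere} give $\zeta_k^V(o)=O_2(\eps)$ and
\begin{equation}\label{eq:zeta}
\zeta_k^V(j)=b^\top\zeta_{k+1}^{V'}+\beta\,b^\top\psi^{V'}_{k+3}+O_2\big(N^{-1/2}(\eps^2+\sqrt{\nu_{\ell-k}})\big)\qquad(j\ne o)\,.
\end{equation}
Here we used $|c_t|\le C$ and the geometric growth of $\nu_t$.

We construct vectors $\phi_k^V$, each a function of $A^V$, by downward induction on $k$. Set $\phi^V_{\ell+1}:=\zeta^V_{\ell+1}$. For $k\le\ell$, define
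\[
\tilde\phi_k^V(o):=0\,,\qquad\tilde\phi_k^V(j):=b^\top\phi^{V'}_{k+1}\quad(j\ne o)\,,
\]
where, as always, $b$ and $V'$ depend on $j$. Let $\phi^V_k$ be the projection of $\tilde\phi_k^V$ onto the closed Euclidean ball with centre $0$ and radius $|\zeta_k^V|$. This ball is convex and contains $\zeta_k^V$, and the projection multiplies $\tilde\phi_k^V$ by a number in $[0,1]$. Therefore
\begin{equation}\label{eq:projection}
|\phi_k^V|\le|\zeta_k^V|\,,\qquad|\zeta^V_k-\phi^V_k|\le|\zeta_k^V-\tilde\phi_k^V|\,,\qquad|\phi_k^V(x)|\le|\tilde\phi^V_k(x)|\quad(x\in V)\,.
\end{equation}
Define
\[
D_k:=\max_{V\in\mathcal V_k}\E|\zeta_k^V-\phi_k^V|^2\,,\qquad Q_k:=\max_{V\in\mathcal V_k}\E\sum_x\phi_k^V(x)^4\,.
\]
By \eqref{eq:zeta4} and \eqref{eq:projection}, $D_k\le C$ and $\E|\phi_k^V|^4\le C$, uniformly in $k$.

Condition on $A^{V'}$ and apply \eqref{eq:orth} with $u=\zeta^{V'}_{k+1}-\phi^{V'}_{k+1}$ and $v=\psi^{V'}_{k+3}$. By \eqref{eq:zeta}, for $j\ne o$,
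\[
\sqrt N\,\big\|\zeta_k^V(j)-\tilde\phi_k^V(j)\big\|_2\le(D_{k+1}+C/d)^{1/2}+C(\eps^2+\sqrt{\nu_{\ell-k}})\,.
\]
We square, sum over the at most $N$ values of $j$, and add the coordinate $o$. As $D_{k+1}\le C$, this gives
\[
D_k\le D_{k+1}+C(\eps^2+\sqrt{\nu_{\ell-k}})\,.
\]
Since $D_{\ell+1}=0$, we get $D_1\le C(\ell\eps^2+\sqrt{\nu_{\ell-1}})\le C(\ell\eps^2+d^{-1/4})$.

Similarly, \eqref{eq:fourth} and \eqref{eq:projection} give $Q_k\le C/N+q^{-2}Q_{k+1}$. As $Q_{\ell+1}\le C$, it follows that $Q_1\le C(N^{-1}+q^{-2\ell})$. Finally, $q^{2\ell}=d^\ell(1-p)^\ell\sim d^\ell$ by \eqref{eq:ell}. Thus $\phi:=\phi_1^{V_1}$ has the required properties. \qed

\subsection{The characteristic function}
Let $K(\theta):=e^{\ii\theta}-1-\ii\theta$, so that $\Phi(f)=\exp\sum_{k\ge1}\nu_kK(c_k/\sqrt{\nu_k})$. From $K(\theta)=-\theta^2/2+O(|\theta|^3)$ and \eqref{eq:ell}, we get
\begin{equation}\label{eq:Phi}
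\Phi(f)=\exp\bigg(\sum_{k=1}^\ell\nu_kK\Big(\frac{c_k}{\sqrt{\nu_k}}\Big)-\frac12\sum_{k>\ell}c_k^2\bigg)+o(1)\,.
\end{equation}

We prove \eqref{eq:main} by induction on $n$, the case $n=1$ being empty. Take $V=[N]$ and $j=n$. For $i<n$, a superscript $i$ will refer to the vertex set $V'$, the root $o=i$ and the test function $f^{in}$. Put $w:=\sum_{i<n}\psi_1^i$. By \eqref{eq:smooth}, Lemma \ref{lem:step}(ii) and \eqref{eq:orth} with $u=0$,
\[
\sqrt N\sum_{i<n}f^{in}(A)_{in}=\sqrt N\,b^\top w+O_2(\eps)\,.
\]
By \eqref{eq:smooth} and Lemma \ref{lem:step}(iii), the sum $\sqrt N\sum_{i<i'<n}f^{ii'}(A)_{ii'}$ differs by $O_2(\eps)$ from a function of $A^{V'}$. Write $o_\P(1)$ for a term that tends to zero in probability. The induction step thus reduces to
\begin{equation}\label{eq:goal}
\E\big[e^{\ii\sqrt Nb^\top w}\,\big|\,A^{V'}\big]=\prod_{i<n}\Phi(f^{in})+o_\P(1)\,.
\end{equation}

We first compute $|w|$. For $i\ne i'$ we have $(\psi_1^i)^\top\psi_1^{i'}=(g_1^ig_1^{i'})(A^{V'})_{ii'}$. The Cauchy-Schwarz inequality gives $\|g_1^{i'}\|_\infty\le C\eta^{-1/2}$. By exchangeability, this entry has second moment at most $C(N\eta)^{-1}\E|\psi_1^i|^2=o(1)$. Lemma \ref{lem:step}(i) then yields
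\begin{equation}\label{eq:norm}
|w|^2=\sum_{i<n}\sum_{k\ge1}(c_k^i)^2+o_\P(1)\,.
\end{equation}

Next, we split $w$ into pieces with disjoint supports. Let $i\ne i'$ and $t<\ell$. Averaging over all ordered pairs of distinct roots, and counting from the common vertex, we find
\[
\E|\cS_t^i\cap\cB_{\ell-1}^{i'}|\le\frac{\E\big[|\cS^i_t|\,|\cB^i_{\ell-1}|\big]}{N-2}\le Cd^t\nu_{\ell-1}\,.
\]
The sets $\tilde\cS_t^i:=\cS^i_t\setminus\bigcup_{i'\ne i}\cB^{i'}_{\ell-1}$, with $i<n$ and $t<\ell$, are pairwise disjoint. By Lemma \ref{lem:spheres},
\begin{equation}\label{eq:r}
r_k^i:=d^{1-k}|\tilde\cS^i_{k-1}|\qquad\text{satisfies}\qquad\max_{1\le k\le\ell}\E|r_k^i-1|\to0\,.
\end{equation}
Let $\cB:=\bigcup_{i<n}\cB^i_{\ell-1}$, and let $\phi^i$ be given by Proposition \ref{prop:row}. Then
\[
\Big(\E\sum_{x\in\cB}\phi^i(x)^2\Big)^2\le\E|\cB|\cdot\E\sum_x\phi^i(x)^4\le C(d^{-1}+\nu_{\ell-1})\to0\,.
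\]
These estimates and Proposition \ref{prop:row} show that the vectors
\[
w':=\sum_{i<n}\sum_{k=1}^\ell c^i_k\,d^{(1-k)/2}\,\mathbf 1_{\tilde\cS^i_{k-1}}\,,\qquad
w'':=\mathbf 1_{V'\setminus\cB}\sum_{i<n}\phi^i
\]
satisfy $\E|w-w'-w''|^2\to0$. They are functions of $A^{V'}$, so we may replace $w$ by $w'+w''$ in \eqref{eq:goal}. Their supports are disjoint, so the conditional expectation factorizes. For the same reason, \eqref{eq:norm} and \eqref{eq:r} give
\begin{equation}\label{eq:variance}
|w''|^2=\sum_{i<n}\sum_{k>\ell}(c_k^i)^2+o_\P(1)\,.
\end{equation}

Given $A^{V'}$, the variables $X_x:=\sqrt Nb_xw''(x)$ are independent and centered, with total variance $|w''|^2$. By Proposition \ref{prop:row},
\[
\sum_x\E X_x^4\le\frac N{q^2}\,\E\sum_xw''(x)^4\le C\Big(\frac1{\nu_{\ell+1}}+\frac1d\Big)\to0\,.
\]
Hence $\sum_x\E|X_x|^3\to0$ by the Cauchy-Schwarz inequality, and Lindeberg's replacement argument gives
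\begin{equation}\label{eq:gauss}
\E\big[e^{\ii\sqrt Nb^\top w''}\,\big|\,A^{V'}\big]=e^{-|w''|^2/2}+o_\P(1)\,.
\end{equation}

For $x\in\tilde\cS^i_{k-1}$ we have $\sqrt Nb_xw'(x)=\theta(\mathcal A_{xn}-p)$, where $\theta:=c_k^i/\sqrt{(1-p)\nu_k}$. Uniformly in $\theta\in\R$,
\[
\E e^{\ii\theta(\mathcal A_{xn}-p)}=\exp\big(pK(\theta)+O(p^2\theta^2)\big)\,.
\]
Now use $p|\tilde\cS^i_{k-1}|=\nu_kr_k^i$, $|K(\theta)|\le\theta^2/2$ and $|K'(\theta)|\le|\theta|$. We obtain
\[
\E\big[e^{\ii\sqrt Nb^\top w'}\,\big|\,A^{V'}\big]
=\exp\sum_{i<n}\sum_{k=1}^\ell\bigg[\nu_kK\Big(\frac{c_k^i}{\sqrt{\nu_k}}\Big)+O\Big((c^i_k)^2\big(p+|r_k^i-1|\big)\Big)\bigg]\,.
\]
As $\sum_k(c_k^i)^2\le C$, the error terms sum to $o_\P(1)$ by \eqref{eq:r}. Together with \eqref{eq:Phi}, \eqref{eq:variance} and \eqref{eq:gauss}, this proves \eqref{eq:goal}, and hence Theorem \ref{thm:main}. \qed

\subsection{Evaluation of the coefficients}
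We now prove the corollaries. Since $|K(\theta)|\le2|\theta|$, the terms $k<\ell$ in \eqref{eq:Phi} sum to $O(d^{-1/4})$. The term $k=\ell$ is $o(1)$ if $\nu_\ell\to0$, and is $-c_\ell^2/2+o(1)$ if $\nu_\ell\to\infty$. Its absolute value is always at most $c_\ell^2/2$. This proves Corollary \ref{cor:global}. It also shows that, for admissible $f$,
\begin{equation}\label{eq:criterion}
c_\ell\to0\quad\text{and}\quad\sum_{k>\ell}c_k^2\to\varsigma^2\qquad\text{imply}\qquad Y(f)\xrightarrow{d}N_\R(0,\varsigma^2)\,.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:meso}]
The function $f(x):=\eta_*^{-1/2}F((x-E)/\eta_*)$ is of type (a), and
\[
c_k=\frac1\pi\int f(x)\sin\big((k+1)\arccos(x/2)\big)\,\dd x=O(\eta_*^{1/2})\,.
\]
Write $E=2\cos\theta_0$ and $v:=\sqrt{4-E^2}=2\pi\rsc(E)$. Fix $M>0$. For $k\le M/\eta_*$, a Taylor expansion of the phase gives
\[
c_k=\frac{\sqrt{\eta_*}}\pi\,\Im\Big[e^{\ii(k+1)\theta_0}\widehat F(k\eta_*/v)\Big]+O(\eta_*^{3/2})\,.
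\]
We square and sum over $k$. Since $e^{2\ii\theta_0}\ne1$, the oscillating part is $O(\eta_*)$ by summation by parts. The rest is a Riemann sum, so
\[
\sum_{k\le M/\eta_*}c_k^2\to\frac1{2\pi^2}\int_0^M|\widehat F(y/v)|^2\,\dd y=\frac{\rsc(E)}{2\pi}\int_{|\xi|v\le M}|\widehat F(\xi)|^2\,\dd\xi\,.
\]
On the other hand, $\sum_{k\ge0}c_k^2=\int f^2\rsc\to\frac{\rsc(E)}{2\pi}\int|\widehat F|^2$. As $\ell\eta_*\to\kappa$, the claim follows from monotonicity in $M$ and \eqref{eq:criterion}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:proj}]
Here $L\to\infty$. Let $f:=\mathbf 1_{(-\infty,E]}$ and $M:=\lfloor L/2\rfloor$. Let $Q$ be the polynomial of degree at most $M$ such that $Q(3\cos\theta)$ is the $M$-th Fej\'er mean of $f(3\cos\theta)$. The Fej\'er kernel has mass $O((M\delta)^{-1})$ outside $[-\delta,\delta]$, so
\[
0\le Q(x)\le1\,,\qquad|f(x)-Q(x)|\le\frac C{1+L|x-E|}\qquad(|x|\le3)\,.
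\]
We have $Q(A)_{12}=0$ unless the vertices $1$ and $2$ are within distance $M$, which has probability $O(d^M/N)=o(1)$.

For $\log N\ll d\le N^{o(1)}$, the operator norm of $H$ is at most $2+o(1)$ with probability tending to one \cite{BBK}. On this event, all eigenvalues of $A$ lie in $[-3,3]$, except for a simple eigenvalue $\lambda_1\in(3,\frac32\sqrt d]$. The extremal property of Chebyshev polynomials gives $|Q(\lambda_1)|\le(2\lambda_1/3)^M\le N^{1/4}$. By exchangeability, the $(1,2)$ entry of the corresponding eigenprojection, restricted to this event, is $O_2(1/N)$. Consequently,
\[
\sqrt{NL}\,f(A)_{12}=\sqrt N\,u(A)_{12}+o_\P(1)\,,\qquad u:=\sqrt L\,(f-Q)\mathbf 1_{[-3,3]}\,.
\]

Let $\tilde f$ be obtained from $f$ by linear interpolation on $[E,E+N^{-1/2}]$. Fix $\chi\in C_c^\infty((-2,2))$ equal to $1$ near $E$, and put $\tilde u:=\sqrt L\,\chi\,(\tilde f-Q)$. By Markov's inequality for polynomials, $|Q'|\le M^2$ on $[-3,3]$, so $\tilde u$ is of type (a). By \eqref{eq:density}, the integrals of $(u-\tilde u)^2$ against $\bar\mu$ and $\rsc$ are $O(L^{-1}+LN^{-1/2})$. In view of \eqref{eq:L2}, Theorem \ref{thm:main} and \eqref{eq:criterion} therefore apply to $u$. For $k>M$ we have $c_k(Q)=0$. With $E=2\cos\theta_0$, this gives
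\[
\frac{c_k(u)}{\sqrt L}=\frac1\pi\Big(\frac{\sin((k+2)\theta_0)}{k+2}-\frac{\sin(k\theta_0)}k\Big)=\frac{2\rsc(E)\cos((k+1)\theta_0)}k+O(k^{-2})\,.
\]
Hence $c_\ell(u)\to0$ and $\sum_{k>\ell}c_k(u)^2\to2\rsc(E)^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:walk}]
Fix $\alpha\in\R$. The function $f(x):=\cos(Tx+\alpha)=\Re(e^{-\ii\alpha}e^{-\ii Tx})$ is of type (b), and
\[
h(\theta):=f(2\cos\theta)\sin\theta=\sum_{k\ge0}c_k\sin((k+1)\theta)\,.
\]
For each fixed integer $r\ge0$, Parseval's identity gives
\begin{align*}
\sum_{k\ge0}\Big(\frac{k+1}T\Big)^{2r}c_k^2&=\frac2\pi\int_0^\pi\big(T^{-r}h^{(r)}(\theta)\big)^2\dd\theta\\
&=\E\big[(4-S^2)^r\cos^2(TS+\alpha+r\pi/2)\big]+O(1/T)\,.
\end{align*}
By the Riemann-Lebesgue lemma, this tends to $\frac12\E(4-S^2)^r$. By the method of moments, the measure $\sum_kc_k^2\delta_{(k+1)/T}$ converges weakly to one half of the law of $\sqrt{4-S^2}$, which has no atoms. Since $\ell/T\to1/s$, we get $c_\ell\to0$ and $\sum_{k>\ell}c_k^2\to\Lambda/2$.

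The limit does not depend on $\alpha$. By \eqref{eq:row} and \eqref{eq:criterion}, applied to all constant multiples of $f$, the characteristic function of the empirical distribution converges in probability, at each point, to that of $\sqrt\Lambda Z$. This proves the first claim. As $e^{-\ii TA}$ is unitary, the total variation distance equals $N^{-1}\sum_j(1-N|(e^{-\ii TA})_{1j}|^2)_+$. It therefore converges in probability to
\[
\E(1-\Lambda|Z|^2)_+=1-\Lambda+\Lambda e^{-1/\Lambda}\,.\qedhere
\]
\end{proof}

\end{document}
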